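\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}_\varrho}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Weighted Sobolev Approximation Rates for Neural Networks\\ via Pointwise Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
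Abdeljawad and Dittrich showed that shallow networks with $N$ neurons approximate spectral Barron functions at the rate $N^{-1/2}$ in weighted Sobolev norms, both on bounded domains with Muckenhoupt weights and on $\R^d$ with decaying weights.
We give one short proof that covers both theorems.
It writes the target function as the mean of a random neuron whose derivatives are dominated by a fixed power of $1+|x|$.
The sampling error can then be estimated at each point separately, and the domain and the weight enter only in a final integration.
The proof needs no embedding theorem, no computation of the norm of a neuron, and no geometry of Banach spaces.
It applies to every weight with a suitable finite moment, and on $\R^d$ it requires less smoothness than the original theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks are used in scientific computing as trial functions for partial differential equations in many variables.
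For this purpose one needs approximation rates that do not deteriorate with the dimension and that hold in the norm in which the equation is posed.
Such a norm usually involves derivatives, and it often carries a weight when the data are singular or the domain is unbounded.

The basic result on dimension-independent rates is due to \citet{Barron93}.
Using a sampling argument of Maurey \citep{Pisier81}, he obtained the rate $N^{-1/2}$ in $L^2$ for sigmoidal networks and for functions whose Fourier transform has a finite first moment.
Derivatives were included by \citet{Hornik94}.
For polynomially decaying activation functions, \citet[Theorem~2]{Siegel20} proved the same rate in $H^\ell$ on a bounded domain, for targets in the spectral Barron space $\B_{\ell+1}$.

\citet{AD24} extended this rate to weighted Sobolev spaces $W^{\ell,p}$ with $2\le p<\infty$.
Their first approximation theorem concerns bounded domains and possibly singular weights of Muckenhoupt type.
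Their second concerns $\R^d$ with a polynomially decaying weight.
These two theorems are the subject of this paper.
Rates on unbounded domains are also known in other settings.
\citet{Neufeld24} treat weighted Sobolev norms for a class of targets defined through the ridgelet transform, and \citet{AC25} treat modulation spaces, with neurons that are multiplied by window functions.

\subsection{Contributions and Discussion}

We obtain both theorems of \citet{AD24} from the following estimate.
Here $\br{x}=1+|x|$, and $\Sigma_N(\D)$ is the set of shallow networks with $N$ neurons and activation function $\varrho$.

\begin{theorem}[Approximation with General Weights]
\label{thm:main}
Let $d,N\in\N$, $\ell\in\Zp$, $1\le p<\infty$, $r>1$, and $0\neq\varrho\in W^{\ell,\infty}(\br{\cdot}^r;\R)$.
Let $\U\subseteq\R^d$ be measurable and let $\omega$ be a weight with $\br{\cdot}^r\omega\in L^p(\U)$.
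Then every $f\in\B_{\ell+1}$ satisfies
\begin{align*}
  \inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{\ell,p}(\omega;\U)}
  \le C\,N^{-1/2}\,\|\br{\cdot}^r\omega\|_{L^p(\U)}\,\|f\|_{\B_{\ell+1}},
\end{align*}
where $C$ depends only on $d$, $\ell$, $p$, $r$, and $\varrho$.
\end{theorem}

For bounded $\U$ this gives their first theorem, without the Muckenhoupt condition and without any condition on the Fourier transform of $\chi_\U$ (Corollary~\ref{cor:bounded}).
For $\U=\R^d$ and $\omega=\br{\cdot}^{-u}$ it gives their second theorem, with $\B_{\ell+1}$ in place of the smaller space $\B_{\ell+r}$ (Corollary~\ref{cor:unbounded}).
Thus the extra smoothness that they require on unbounded domains is not needed.

The original proofs verify the hypotheses of Maurey's theorem in the Banach space $W^{\ell,p}(\omega;\U)$.
This involves the type-2 property, variation spaces, an embedding of the Barron space, and a bound on the norm of each neuron.
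On bounded domains, the embedding is derived by mollification from weighted Hausdorff--Young and Young inequalities.
On $\R^d$, the norm of a neuron is reduced to a one-dimensional integral by an orthogonal splitting, polar coordinates, and a trigonometric substitution.
A piecewise minimization and a distinction between small and large frequencies follow.

All of these steps can be omitted.
We write the bias of a neuron with frequency $\xi$ as $\br{\xi}t$ and draw $t$ independently of $\xi$.
The triangle inequality gives
\begin{align*}
  \br{t}\le\br{x}\,\big\langle \xi\cdot x+\br{\xi}t\big\rangle ,
\end{align*}
so the decay of $\varrho$ cancels the sampling weight $\br{t}^r$ up to a factor $\br{x}^r$.
At each point $x$ we are then averaging bounded real random variables.
The complete proof consists of Lemma~\ref{lem:moments}, Proposition~\ref{prop:neuron}, and one integration.
It takes for granted only Fourier inversion and basic facts on integrals and weak derivatives.

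Several ingredients come from earlier work.
The plan of representing $f$ as an integral of neurons and then sampling is that of \citet{Barron93}.
Up to a change of variables, our representation is the one used by \citet{Siegel20} and \citet{AD24}, and formulas of this kind go back to \citet{Irie88}.
Measuring the bias in units of the frequency is familiar on bounded domains \citep{Barron93,Klusowski18}.
Polynomially decaying densities for the unscaled bias occur in \citet{AD24} and \citet{Neufeld23}.
The displayed inequality is a variant of Peetre's inequality, and integrating a scalar moment bound is a standard way to estimate $L^p$ errors \citep[see, e.g.,][]{Liao25}.

The closest argument is that of \citet{Siegel20}.
They dominate the neurons uniformly over the domain by a function of $\xi$ and the bias.
That function depends on the radius of the domain and ceases to be integrable in the bias when the radius is infinite.
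Our contribution is to replace it by the product $\br{x}^r\br{t}^{-r}$, which separates the variables and involves neither the domain nor the weight.

\section{Preliminaries}
\label{sec:prelim}

This section fixes the notation and proves the one probabilistic estimate that we use.
We normalize the Fourier transform of $f\in L^1(\R^d)$ by
\begin{align*}
  \hat f(\xi)=(2\pi)^{-d/2}\int_{\R^d}f(x)e^{-i\xi\cdot x}\dd x .
\end{align*}
Using $(1+|x|^2)^{1/2}$ instead of $\br{x}=1+|x|$ would change only the constants in the results.

\subsection{Weighted Function Spaces and Shallow Networks}

\begin{definition}[Weighted Sobolev Norms]
A weight is a nonnegative measurable function $\omega$ on $\R^d$.
For measurable $\U\subseteq\R^d$, $1\le p<\infty$, and a function $g$ with weak derivatives up to order $\ell$ on $\R^d$, set
\begin{align*}
  \|g\|_{W^{\ell,p}(\omega;\U)}^p=\sum_{|\alpha|\le\ell}\int_\U|\omega(x)\,\partial^\alpha g(x)|^p\dd x .
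\end{align*}
The space $W^{\ell,\infty}(\br{\cdot}^r;\R)$ consists of all $\varrho:\R\to\R$ for which the norm $\max_{0\le j\le\ell}\|\br{\cdot}^r\varrho^{(j)}\|_{L^\infty}$ is finite.
\end{definition}

\begin{definition}[Spectral Barron Space]
For $s\ge0$, the space $\B_s$ consists of all real-valued $f\in L^1(\R^d)$ with
\begin{align*}
  \|f\|_{\B_s}=\int_{\R^d}\br{\xi}^s|\hat f(\xi)|\dd\xi<\infty .
\end{align*}
\end{definition}

These norms increase with $s$.
We identify $f\in\B_s$ with its continuous representative, so that the Fourier inversion formula holds at every point.

\begin{definition}[Shallow Networks]
The dictionary of an activation function $\varrho$ is $\D=\{x\mapsto\varrho(w\cdot x+b):w\in\R^d,\ b\in\R\}$.
The set of real linear combinations of at most $N$ of its elements is denoted by $\Sigma_N(\D)$.
\end{definition}

\subsection{Averages of Bounded Random Variables}

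The next estimate is classical.
We include the usual counting proof.

\begin{lemma}[Moments of an Average]
\label{lem:moments}
Let $1\le p<\infty$ and let $Z_1,\dots,Z_N$ be independent, identically distributed real random variables with $|Z_n|\le M$.
Then
\begin{align*}
  \bigg(\E\,\Big|\frac1N\sum_{n=1}^N Z_n-\E Z_1\Big|^p\bigg)^{1/p}\le(p+2)\,M\,N^{-1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $Y_n=Z_n-\E Z_n$ and $k=\lceil p/2\rceil$.
In the expansion of $\E(\sum_nY_n)^{2k}$, the term $\E[Y_{n_1}\cdots Y_{n_{2k}}]$ vanishes if some index occurs exactly once.
Every other tuple contains at most $k$ distinct indices, so it arises by listing $k$ indices and filling each of the $2k$ positions from that list.
Hence $\E(\sum_nY_n)^{2k}\le N^kk^{2k}(2M)^{2k}$.
Take the $2k$-th root, divide by $N$, and use Jensen's inequality together with $p\le2k\le p+2$.
\end{proof}

\section{Representation of Barron Functions by a Random Neuron}
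\label{sec:representation}

We now construct the neuron to be sampled.
Its distribution does not depend on $\U$, $\omega$, or $p$.

\begin{proposition}[Dominated Random Neuron]
\label{prop:neuron}
Let $d\in\N$, $\ell\in\Zp$, $r>1$, and $0\neq\varrho\in W^{\ell,\infty}(\br{\cdot}^r;\R)$.
There is a constant $C_0=C_0(d,\ell,r,\varrho)$ with the following property.
For every $f$ with $\|f\|_{\B_{\ell+1}}=1$ there is a random $g\in\Sigma_1(\D)$ such that
\begin{align*}
  |\partial^\alpha g(x)|\le C_0\br{x}^r
  \qquad\text{and}\qquad
  \E\,\partial^\alpha g(x)=\partial^\alpha f(x)
\end{align*}
for all $|\alpha|\le\ell$ and almost every $x\in\R^d$.
\end{proposition}

\begin{proof}
Since $\varrho$ is integrable and nonzero, the continuous function $\hat\varrho$ is nonzero at some $\tau\neq0$.
Replacing $\varrho$ by $\varrho(\cdot/\tau)$ changes neither $\D$ nor the hypothesis, so we may assume that
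\begin{align*}
  c:=\int_\R\varrho(z)e^{-iz}\dd z\neq0 .
\end{align*}
The substitution $z=\xi\cdot x+\br{\xi}t$ turns this into
\begin{align*}
  e^{i\xi\cdot x}=\frac{\br{\xi}}{c}\int_\R\varrho\big(\xi\cdot x+\br{\xi}t\big)\,e^{-i\br{\xi}t}\dd t .
\end{align*}
Insert this identity into the Fourier inversion formula and take real parts.
With $\theta(\xi,t)=\arg(\hat f(\xi)/c)-\br{\xi}t$, where $\arg 0=0$, we get the absolutely convergent integral
\begin{align}
\label{eq:representation}
  f(x)=\frac{1}{(2\pi)^{d/2}|c|}\int_{\R^d}\int_\R
  \cos\theta(\xi,t)\;\varrho\big(\xi\cdot x+\br{\xi}t\big)\,\br{\xi}\,|\hat f(\xi)|\dd t\dd\xi .
\end{align}
Draw $\xi\in\R^d$ and $t\in\R$ independently, with the probability densities $\br{\xi}^{\ell+1}|\hat f(\xi)|$ and $\frac{r-1}{2}\br{t}^{-r}$, and set
\begin{align*}
  g(x)=A\cos\theta(\xi,t)\,\frac{\br{t}^r}{\br{\xi}^{\ell}}\,\varrho\big(\xi\cdot x+\br{\xi}t\big),
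  \qquad
  A=\frac{2}{(2\pi)^{d/2}(r-1)|c|}.
\end{align*}
Then \eqref{eq:representation} says that $\E\,g(x)=f(x)$.

To bound $g$, let $K=\|\varrho\|_{W^{\ell,\infty}(\br{\cdot}^r;\R)}$ and choose Borel representatives with $\br{z}^r|\varrho^{(j)}(z)|\le K$ for all $z\in\R$ and $j\le\ell$.
The choice is immaterial because $\xi\neq0$ almost surely.
For $z=\xi\cdot x+\br{\xi}t$ we have
\begin{align*}
  \br{t}=1+\frac{|z-\xi\cdot x|}{\br{\xi}}\le1+|z|+|x|\le\br{x}\br{z},
\end{align*}
and therefore, for $|\alpha|\le\ell$,
\begin{align*}
  |\partial^\alpha g(x)|
  \le A\,\frac{|\xi^\alpha|}{\br{\xi}^\ell}\,\br{x}^r\br{z}^r\,|\varrho^{(|\alpha|)}(z)|
  \le AK\br{x}^r .
\end{align*}
This is the first claim, with $C_0=AK$.
It also justifies Fubini's theorem in
\begin{align*}
  \int f\,\partial^\alpha\phi\dd x
  =\E\int g\,\partial^\alpha\phi\dd x
  =(-1)^{|\alpha|}\int(\E\,\partial^\alpha g)\,\phi\dd x ,
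  \qquad\phi\in C_c^\infty(\R^d),
\end{align*}
which is the second claim.
\end{proof}

\section{Approximation of Barron Functions}
\label{sec:approximation}

We first prove the general estimate and then specialize it to the two settings of \citet{AD24}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By homogeneity we may assume that $\|f\|_{\B_{\ell+1}}=1$.
Let $g_1,\dots,g_N$ be independent copies of the neuron in Proposition~\ref{prop:neuron}, and put $f_N=\frac1N\sum_ng_n\in\Sigma_N(\D)$.
For $|\alpha|\le\ell$ and almost every $x$, Lemma~\ref{lem:moments} with $Z_n=\partial^\alpha g_n(x)$ gives
\begin{align*}
  \E\,|\partial^\alpha(f-f_N)(x)|^p\le\big((p+2)\,C_0\,N^{-1/2}\br{x}^r\big)^p .
\end{align*}
Multiply by $\omega(x)^p$, integrate over $\U$, and sum over the $\binom{d+\ell}{\ell}$ multi-indices.
By Tonelli's theorem,
\begin{align*}
  \E\,\|f-f_N\|_{W^{\ell,p}(\omega;\U)}^p
  \le\binom{d+\ell}{\ell}\Big((p+2)\,C_0\,N^{-1/2}\,\|\br{\cdot}^r\omega\|_{L^p(\U)}\Big)^p .
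\end{align*}
Some realization of $f_N$ satisfies the same bound.
This proves the theorem with $C=(p+2)\binom{d+\ell}{\ell}^{1/p}C_0$.
\end{proof}

\subsection{Bounded Domains and Singular Weights}

\begin{corollary}[Rate on a Bounded Domain]
\label{cor:bounded}
Let $d,N\in\N$, $\ell,m\in\Zp$ with $m\ge\ell$, $1\le p<\infty$, $\gamma\ge0$, $s>1$, and $0\neq\varrho\in W^{m,\infty}(\br{\cdot}^s;\R)$.
Let $\U\subset\R^d$ be bounded and measurable, and let $\omega\in L^p(\U)$ be a weight.
Then every $f\in\B_{\gamma+\ell+1}$ satisfies
\begin{align*}
  \inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{\ell,p}(\omega;\U)}
  \lesssim N^{-1/2}\,\|\omega\|_{L^p(\U)}\,\|f\|_{\B_{\gamma+\ell+1}},
\end{align*}
with a constant that depends only on $d$, $\ell$, $p$, $s$, $\varrho$, and $R=\sup_{x\in\U}|x|$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $r=s$, and use $\br{x}^s\le(1+R)^s$ on $\U$ and $\|f\|_{\B_{\ell+1}}\le\|f\|_{\B_{\gamma+\ell+1}}$.
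\end{proof}

This contains the theorem in Section~4.1 of \citet{AD24}.
There $p\ge2$ and $\omega=\upsilon^{-1/p'}$, where $p'$ is the conjugate exponent and $\upsilon$ lies in the Muckenhoupt class $A_{p'}$.
By the definition of that class, $\omega^p=\upsilon^{1-p}$ is locally integrable, so $\omega\in L^p(\U)$.
Their further assumptions, namely that $\upsilon$ is radial and non-decreasing, that it obeys a pointwise lower bound, and that $\chi_\U$ lies in a Fourier--Lebesgue space $\mathscr{F}L^q_\gamma$, are not needed.

\begin{remark}[Standing Assumptions]
We have written out three assumptions that \citet{AD24} make outside their theorem statements.
They need $\varrho\neq0$ in order to divide by $\hat\varrho(\tau)$, and they use $m\ge\ell$ when they bound $\ell$ derivatives of $\varrho$.
That $\U$ is bounded is stated in their Sections~3.1 and~4.1, and it enters their proof through $\sup_{x\in\U}|x|$.
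\end{remark}

\subsection{Unbounded Domains and Decaying Weights}

\begin{corollary}[Rate on the Whole Space]
\label{cor:unbounded}
Let $d,N\in\N$, $\ell\in\Zp$, $1\le p<\infty$, $1<r\le v$, $(u-r)p>d$, and $0\neq\varrho\in W^{\ell,\infty}(\br{\cdot}^v;\R)$.
Then every $f\in\B_{\ell+1}$ satisfies
\begin{align*}
  \inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{\ell,p}(\br{\cdot}^{-u};\R^d)}
  \lesssim N^{-1/2}\,\|f\|_{\B_{\ell+1}},
\end{align*}
with a constant that depends only on $d$, $\ell$, $p$, $r$, $u$, and $\varrho$.
\end{corollary}

\begin{proof}
We have $\varrho\in W^{\ell,\infty}(\br{\cdot}^r;\R)$ because $r\le v$, and $\br{\cdot}^{r-u}\in L^p(\R^d)$ because $(u-r)p>d$.
Hence Theorem~\ref{thm:main} applies with $\U=\R^d$ and $\omega=\br{\cdot}^{-u}$.
\end{proof}

The theorem in Section~4.2 of \citet{AD24} asserts this bound for $p\ge2$ and $f\in\B_{\ell+r}$, with $\|f\|_{\B_{\ell+r}}$ on the right.
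It follows for its whole range of parameters, since $\|f\|_{\B_{\ell+1}}\le\|f\|_{\B_{\ell+r}}$.

\end{document}
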